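# PARTIAL CREDIT CAN HIDE THE BEST ATTEMPT: Worst-Case Limits of Rubric TailPass@k

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

TailPass@$k$ describes a model by the distribution of its total score over $k$ attempts. With binary scores, this distribution fixes the joint law of the attempts. We ask what it reveals under partial credit about the expected best score among $k$ attempts.

For a rubric with scores $0,1/D,\dots,1$ and $D\ge3$, an elementary argument shows that models with equal profiles at all budgets up to $k$ differ in best-of-$k$ score by at most $(D-2)/D$. We prove that this bound is asymptotically attained, and find the exact order of the remainder for each fixed $D$. For response banks with $k$ attempts per question and arbitrarily many questions, the order is $k^{-1/(D-1)}$. For question populations whose profiles agree at every budget, it is $((\log k)^{D-1}/k)^{1/(2D-3)}$. In the worst case over $D$, the hidden gap is $1-(1+o(1))\log\log k/\log k$ for banks and $1-\Theta(\log\log k/\log k)$ for populations.

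The effect already appears at ordinary sizes. Two explicit four-level banks, with 720 questions and 80 attempts, have identical finite-bank profiles at every budget. One contains an answer scoring at least $2/3$ on every question, and the other on only 20% of questions. In probabilistic terms, our results quantify a question of Aldous: they measure how far the laws of the partial sums of an exchangeable sequence are from determining its expected maximum.

## 1 INTRODUCTION

When a language model answers each question several times, an evaluator must decide what to keep from the resulting bank of responses. Common choices are the chance of at least one success (Chen et al., 2021), of no failure (Yao et al., 2025), or of a given fraction of successes (Liu et al., 2025). The TailPass paper (Anonymous, 2026) argues for keeping every threshold. For binary scores this loses nothing: the full-budget profile determines the histogram of success counts, and Theorem 3 of that paper shows that even the pass@$k$ path does.

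The same paper extends the profile to partial credit by thresholding the *average rubric score* of $k$ attempts. It states no identification theorem for this extension. One might hope that the profiles at all budgets together still capture discovery. Under partial credit, the natural measure of discovery is the best-of-$k$ score, which reduces to pass@$k$ for binary scores.

We show that this hope fails almost completely in the worst case. Best-of-$k$ is an average of pass@$k$ values, one for each score cutoff. The profiles determine the values at the lowest and highest cutoffs. On an equally spaced scale, every other value can be close to one for one model and close to zero for another, simultaneously, while the profiles agree exactly. It was known that the laws of partial sums need not determine an exchangeable sequence (Evans & Zhou, 1999; Lin, 2016). Our subject is the size of that ambiguity.

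The contributions are:

1. an explicit pair of four-level banks with equal profiles and very different discovery rates (Section 2.3);
2. matching upper and lower bounds on the hidden best-of-$k$ gap for each fixed equally spaced rubric, for both banks and populations (Section 3.1);
3. the worst-case rate over all such rubrics, with the exact leading constant for banks (Section 3.2);
4. a transfer to finite benchmarks, and a criterion for four unevenly spaced rational scores that covers the TailPass efficiency and confidence rubrics (Section 3.3).

## 2 What a Rubric Surface Records

### 2.1 Banks, Populations & Surfaces

Each attempt receives a level $c\in\{0,\dots,D\}$ and the score $c/D$. Every rubric with rational scores in $[0,1]$ uses a subset of such a scale. We consider two descriptions of a model.

- A **bank** is an $M\times N$ array of levels. Choose a uniform row and list its entries in uniform random order as $C_1,\dots,C_N$.
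- A **population** is a probability measure on latent vectors $\pi=(\pi_0,\dots,\pi_D)$. Draw $\pi$, then draw $C_1,C_2,\dots$ independently from $\pi$. A **finite benchmark** is a population with equal weights on $M$ latent vectors.

The **surface** is

$$T_k(\rho)=\Pr\Big\{\frac{C_1+\dots+C_k}{kD}\ge\rho\Big\},\qquad \rho\in[0,1],$$

for all $k\le N$ in a bank and all $k\ge1$ in a population. For a finite benchmark, this is the rubric profile of Anonymous (2026, Section 3.3). For a bank, it is the without-replacement version.

Two banks of the same size, or two populations, are **aliases** if their surfaces are equal. Aliases also tie on every rubric moment utility, since these utilities are integrals of the surface.

Write $C_k^*=\max_{j\le k}C_j$. The best-of-$k$ score is

$$\mathrm{Best}_k=\frac{\mathbb E\,C_k^*}{D}=\frac1D\sum_{c=1}^D\Pr\{C_k^*\ge c\}.\tag{1}$$

The $c$-th probability is pass@$k$ when success means reaching level $c$.

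**Definition 1 (Hidden gaps).** $\mathrm{Gap}^{\rm bank}_D(k)$ is the supremum of $\mathrm{Best}_k(A)-\mathrm{Best}_k(B)$ over aliased banks with $N=k$ and any $M$. $\mathrm{Gap}^{\rm pop}_D(k)$ is the same supremum over aliased populations.

Any rule that infers $\mathrm{Best}_k$ from the exact surface has worst-case error at least half the hidden gap. The reflection $c\mapsto D-c$ preserves aliasing, so the worst-of-$k$ score has the same hidden gaps.

### 2.2 Two Visible Cutoffs

**Proposition 1 (Extreme cutoffs).** *The surface at budgets up to $k$ determines $\Pr\{C_k^*\ge1\}$ and $\Pr\{C_k^*=D\}$. Hence both hidden gaps are at most $(D-2)/D$ for $D\ge2$.*

*Proof.* The first probability is $T_k(1/(kD))$. By exchangeability and inclusion–exclusion, the second is $\sum_{j=1}^k(-1)^{j+1}\binom kjT_j(1)$. Each of the other $D-2$ probabilities in (1) lies in $[0,1]$. Q.E.D.

In particular, the surface determines best-of-$k$ for a rubric with three scores $0,v,1$.

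### 2.3 A Four-level Alias

Take $D=3$ and

$$A=\begin{bmatrix}0&2\\1&2\\1&3\end{bmatrix},\qquad B=\begin{bmatrix}1&1\\0&3\\2&2\end{bmatrix}.$$

The banks have the same multiset of entries and the same row sums, so they are aliases. Every row of $A$ reaches level 2, but the first row of $B$ does not.

This small defect can be amplified. Encode a row with $y_c$ entries at level $c$ by the monomial $\prod_cx_c^{y_c}$, and a bank by the sum over its rows.

**Proposition 2 (Explicit amplification).** *Let $2\le H\le N$ be integers, and put*

$$W=N-H+1,\qquad U=\sum_{i=0}^{W-1}x_0^ix_1^{W-1-i},\qquad g=\sum_{j=0}^{H-2}(H-1-j)\,x_1^{H-2-j}x_2^j .$$

*Then*

$$A=H\,Ux_1^{H-1}x_2+(x_1^Wx_3+x_0^Wx_2)\,g,$$

$$B=(H-1)\,Ux_1^H+Ux_2^H+(x_1^Wx_2+x_0^Wx_3)\,g$$

*are aliased banks with $HN$ questions and $N$ attempts. Every row of $A$ contains a level of at least 2. Exactly $(H-1)W$ rows of $B$ do not.*

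The proof is in Appendix A. Table 1 evaluates the construction at the reporting budget and bank depth used in the TailPass experiments.

**Table 1:** Fraction of questions with an answer scoring at least $2/3$, for two banks with equal surfaces.

| Attempts $N$ | $H$ | Questions | Bank $A$ | Bank $B$ |
|---|---|---|---|---|
| 16 | 4 | 64 | $1$ | $25/64$ |
| 80 | 9 | 720 | $1$ | $1/5$ |

## 3 Hidden Gaps in Best-of-$k$

### 3.1 A Fixed Score Scale

The bound in Proposition 1 is asymptotically attained on every equally spaced scale.

**Theorem 1 (Banks).** *For all integers $3\le D\le k$,*

$$\frac{1}{9D}\,k^{-1/(D-1)}\;\le\;\frac{D-2}{D}-\mathrm{Gap}^{\rm bank}_D(k)\;\le\;850\,k^{-1/(D-1)}.$$

A population has conditionally independent attempts, and its surface includes budgets far beyond $k$. This changes the rate but not the limit.

**Theorem 2 (Populations).** *Fix $D\ge3$. As $k\to\infty$, with constants depending only on $D$,*

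$$\frac{D-2}{D}-\mathrm{Gap}^{\rm pop}_D(k)=\Theta\!\left(\Big(\frac{(\log k)^{D-1}}{k}\Big)^{1/(2D-3)}\right).$$

### 3.2 The Worst Score Scale

Finer scales raise the limit $(D-2)/D$ but approach it more slowly. Optimizing this trade-off gives the following rates. Logarithms are natural.

**Theorem 3 (All scales).** *Let $\eta_k=\log\log k/\log k$. As $k\to\infty$,*

$$\sup_D\mathrm{Gap}^{\rm bank}_D(k)=1-(1+o(1))\,\eta_k,$$

$$1-(2+o(1))\,\eta_k\;\le\;\sup_D\mathrm{Gap}^{\rm pop}_D(k)\;\le\;1-(1-o(1))\,\eta_k .$$

*Both lower bounds hold with $D=\lceil\log k\rceil$.*

Thus any rule that reads best-of-$k$ from the surface has worst-case error at least $1/2-o(1)$ over these scales. The constant guess $1/2$ is asymptotically as good.

**Proof strategy.** Model $B$ mostly produces levels 0 and 1, in proportions that vary across questions. Model $A$ adds a rare attempt at a high level $c<D$. We cancel the effect of that attempt on the surface exactly, by adding a small fraction of correcting questions. A quadratic identity among the levels, combined with Landau's inequality, lets us interpolate the required fraction geometrically between level 1 and level $D$. The interpolation loses only an absolute constant, which is what gives the leading constant for banks in Theorem 3.

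Appendix B gives these constructions. Appendix C proves the upper bounds on the gaps, using three bounded statistics whose means the surface determines.

### 3.3 Finite Benchmarks & Uneven Scores

Two different finite benchmarks cannot agree at every budget (Evans & Zhou, 1999). They can agree on any finite range of budgets while retaining the population gap.

**Proposition 3 (Finite benchmarks and deeper banks).** *Fix $D$, $k\le N$ and $\varepsilon>0$. There are two finite benchmarks whose surfaces agree at all budgets up to $N$ and whose best-of-$k$ scores differ by at least $\mathrm{Gap}^{\rm pop}_D(k)-\varepsilon$. There are also two aliased banks with $N$ attempts and the same difference.*

For four unevenly spaced scores, identification depends on arithmetic.

**Proposition 4 (Four uneven levels).** *Consider populations using only the levels $0<a<b<D$, where $\gcd(a,b,D)=1$.*

1. *If $\gcd(a,D-b)>1$, the surface determines $\mathrm{Best}_k$ for every $k$.*
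2. *If $\gcd(a,D-b)=1$, there is $\varepsilon=\varepsilon(a,b,D)>0$ such that, for every large $k$, some pair of aliases differs in $\mathrm{Best}_k$ by at least $\varepsilon$.*

The TailPass efficiency scores $(0,.65,.85,1)$ and confidence scores $(0,.70,.85,1)$ correspond to $(a,b,D)=(13,17,20)$ and $(14,17,20)$. Both fall under the second case. Replacing $.65$ by $.60$ moves the efficiency rubric to the first. Appendix D proves both propositions.

## 4 Related Work

Rubric-based Bayesian evaluation appears in Hariri et al. (2026), and the rubric surface in Anonymous (2026). The aliasing results of the latter concern binary banks observed through incomplete reports, and the full profile resolves them.

Other identification limits in repeated sampling also concern binary outcomes. Liu (2026) bounds majority-vote accuracy from two moments. Singh & Singh (2026) compute identified sets for pass@$k$ beyond the observed depth, and Zhang et al. (2026) determine when that extrapolation is consistent. In those works the missing information lies at unobserved budgets. Here the target budget is observed, and in Theorem 2 every budget is.

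The closest mathematical work starts from a question of Aldous (1985): do the laws of the partial sums determine an exchangeable sequence? Evans & Zhou (1999) gave a counterexample and proved determination for countable mixtures of nonnegative i.i.d. sequences. Lin (2016) studied the question further. To our knowledge, the qualitative contrast between three values and the set $\{0,1,2,3\}$ is due to Lin, and we claim no novelty for it. We know of no earlier rates for how much the expected maxima can differ.

Several tools are classical. Lemma 3 follows the semigroup proof of Landau's inequality (Landau, 1913; Kallman & Rota, 1970). Splitting a signed measure into two indistinguishable models is the usual device of moment-matching lower bounds. The facts about stable laws in Appendix C.3 are standard (Sato, 1999).

## 5 Conclusion: Strengths, Limitations & Future Directions

On equally spaced scales with at least four scores, a rubric surface gives asymptotically no worst-case guarantee on best-of-$k$ beyond its two extreme cutoffs. Equation (1) supplies a remedy: report the binary profile at each score cutoff as well. This requires no new samples.

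The results are worst-case, and we do not claim that trained models resemble the constructions. They concern the latent surface and its finite-bank version, rather than posterior means or the full Dirichlet posterior. Except in Proposition 2, we do not control the number of questions, and our constants are informative only at large budgets.

Two quantities remain undetermined: the population constant in Theorem 3, which we confine to $[1,2]$, and the best $\varepsilon$ in Proposition 4.

## A A Transform for the Surface

Record a row by its counts $y=(y_1,\dots,y_D)$ at the positive levels, and a latent vector by $y=(\pi_1,\dots,\pi_D)$. Write $|y|=\sum_cy_c$, and let $e_c$ be the coordinate vectors.

A **row law** is a probability measure on $\{y\in\mathbb Z_{\ge0}^D:|y|\le N\}$. Its surface is defined as for a bank. Banks are the row laws with rational weights, and any two can be given the same $M$ by clearing denominators. A population is a probability measure on $\{y\in\mathbb R_{\ge0}^D:|y|\le1\}$.

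For $t,z\in\mathbb C$, put

$$[c]_z=1+z+\dots+z^{c-1},\qquad Y_c=t\,[c]_z,\qquad Y_0=0 .$$

For a compactly supported finite signed measure $\sigma$, define

$$\hat\sigma(t,z)=\int\prod_{c=1}^D(1+Y_c)^{y_c}\,d\sigma\quad\text{(bank case)},$$

$$\hat\sigma(t,z)=\int\exp\Big(\sum_{c=1}^Dy_cY_c\Big)d\sigma\quad\text{(population case)}.$$

Both transforms are entire, turn convolutions into products, and give the total mass at $t=0$.

**Lemma 1 (Aliases have equal transforms).** *Two row laws with $N$ attempts, or two populations, have equal surfaces if and only if their transforms are equal.*

*Proof.* The surface is equivalent to the polynomials $f_k(z)=\mathbb Ez^{C_1+\dots+C_k}$, with $f_0=1$. Set $t=\tau(z-1)$, so that $Y_c=\tau(z^c-1)$. Expanding the product or the exponential gives, respectively,

$$\hat\mu=\sum_{k=0}^N\binom Nk\tau^k(1-\tau)^{N-k}f_k(z),\qquad \hat\mu=e^{-\tau}\sum_{k\ge0}\frac{\tau^k}{k!}f_k(z).$$

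In each case the function of $\tau$ determines the coefficients $f_k(z)$, and conversely. The substitution covers all $(t,z)$ with $z\ne1$, and continuity covers $z=1$. Q.E.D.

*Proof of Proposition 2.* All monomials have degree $N$. The coefficients of $U$ sum to $W$ and those of $g$ to $H(H-1)/2$. Each bank therefore has $HW+H(H-1)=HN$ rows. The only rows without a level of at least 2 come from $(H-1)Ux_1^H$.

We have $(x_1-x_0)U=x_1^W-x_0^W$ and $(x_2-x_1)^2g=x_2^H-Hx_1^{H-1}x_2+(H-1)x_1^H$. Hence

$$B-A=Ug\,\big[(x_2-x_1)^2-(x_1-x_0)(x_3-x_2)\big].$$

Up to the factor $1/M$, the transform substitutes $x_c=1+Y_c$. Then $x_{c+1}-x_c=tz^c$, so the bracket vanishes. Lemma 1 applies. Q.E.D.

## B Constructing Aliases

Throughout Appendices B and C, $D\ge3$ and

$$\theta_c=\frac{D-c}{D-1}.$$

### B.1 Correction Costs

For a function $F(t,z)$, write $\|F\|_R\le\kappa$ to mean that $F=\hat\sigma$ for some signed measure on $\{y\ge0:|y|\le R\}$ with total variation norm at most $\kappa$. In the bank case we require integer support and rational weights. We call $\kappa$ the *cost* and $R$ the *room*. Costs add under sums. Under products, costs multiply and rooms add.

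**Lemma 2 (Closing a near-alias).** *Let $p',p$ be two banks with $k$ attempts, or two populations. Suppose $\|\hat p'-\hat p\|_R\le\kappa$, where $R=k$ for banks and $R=1$ for populations. Then the corresponding hidden gap is at least $\mathrm{Best}_k(p')-\mathrm{Best}_k(p)-\kappa$.*

*Proof.* Let $\hat\sigma=\hat p'-\hat p$. Evaluating at $t=0$ shows that the positive and negative parts $\sigma_\pm$ have a common mass $w\le\kappa/2$. By Lemma 1,

$$\frac{p'+\sigma_-}{1+w}\qquad\text{and}\qquad\frac{p+\sigma_+}{1+w}$$

are aliases. If $\Delta\le1$ is the original difference in $\mathrm{Best}_k$, the new difference is at least $(\Delta-w)/(1+w)\ge\Delta-2w$. Q.E.D.

**Lemma 3 (Landau step).** *Suppose $\|F\|_R\le1$ and $\|Y_c^2F\|_R\le E$, with $E>0$. Let $H=\lceil2/\sqrt E\rceil$ for banks and $H=2/\sqrt E$ for populations. Then $\|Y_cF\|_{R+H}\le2\sqrt E$.*

*Proof.* The discrete and continuous Taylor formulas give

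$$Y_c=\frac{(1+Y_c)^H-1}{H}-Y_c^2\sum_{j=0}^{H-2}\frac{H-1-j}{H}(1+Y_c)^j,$$

$$Y_c=\frac{e^{HY_c}-1}{H}-Y_c^2\int_0^H\Big(1-\frac sH\Big)e^{sY_c}\,ds .$$

In room $H$, the first term costs at most $2/H\le\sqrt E$. The multiplier of $Y_c^2$ costs at most $(H-1)/2$ for banks and $H/2$ for populations. Both are at most $1/\sqrt E$. Multiply by $F$ and add the costs. Q.E.D.

### B.2 Interpolating Between the Extreme Levels

For $1\le s\le c$ with $c+s\le D$,

$$Y_c^2=Y_{c+s}Y_{c-s}+Y_1\sum_{j=0}^{s-1}\big(Y_{c+j}-Y_{c-s+j}\big).\tag{2}$$

Indeed, both $Y_c^2-Y_{c+s}Y_{c-s}$ and the last term equal $t^2z^{c-s}[s]_z^2$.

We smooth with the following probability measures $q_R$. In the population case, fix $0<\lambda\le1/D$.

| Case | Range of $R$ | $q_R$ is uniform on | $a_R$ | $b_R$ |
|---|---|---|---|---|
| Bank | integers $R\ge D$ | $\{0,e_1,\dots,(R-1)e_1\}$ | $2/R$ | $2$ |
| Population | $R>0$ | $[0,R/2]e_1+[0,\lambda R/2]e_D$ | $4/R$ | $4/(\lambda R)$ |

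Summing a geometric series or integrating an exponential gives

$$\|\hat q_R\|_R\le1,\qquad\|Y_1\hat q_R\|_R\le a_R,\qquad\|Y_D\hat q_R\|_R\le b_R.\tag{3}$$

For every integer $c\ge1$, including $c>D$, set

$$m_c(R)=(Da_R)^{\theta_c}\,b_R^{1-\theta_c}.$$

This is a geometric sequence with $m_1=Da_R\le b_R=m_D$, so it is nondecreasing. For $1\le c\le D$ we also have $m_c(R)\le3m_c(3R)$.

Call a probability measure $p$ on $\{|y|\le R\}$ **$(R,K)$-good** if $\|Y_c\hat p\|_R\le Km_c(R)$ for all $1\le c\le D$. In the bank case, $p$ must have integer support and rational weights.

**Lemma 4 (One round).** *If $p$ is $(R,K)$-good and $K\ge1$, then $p*q_R$ is $(3R,9\sqrt K)$-good.*

*Proof.* Write $F=\hat p\,\hat q_R$ and $m_c=m_c(R)$. Then $\|F\|_{2R}\le1$. For $c\in\{1,D\}$, (3) gives $\|Y_cF\|_{2R}\le m_c$.

For $1<c<D$, take $s=\min(c,D-c)$ and multiply (2) by $F$. We bound the two resulting terms in room $2R$.

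- If $2c\le D$, the first term vanishes because $Y_0=0$. Otherwise it is $(Y_D\hat q_R)(Y_{2c-D}\hat p)$, with cost at most $Km_Dm_{2c-D}=Km_c^2$.
- The second term is a signed sum of $2s\le D$ products $(Y_1\hat q_R)(Y_i\hat p)$, with $0\le i\le\min(2c-1,D)$. Its cost is at most $Da_R\,Km_{2c-1}=Km_1m_{2c-1}=Km_c^2$.

Thus $\|Y_c^2F\|_{2R}\le E:=2Km_c^2$. Since $m_c\ge Da_R\ge2D/R$, we have $2/\sqrt E\le R$. The value $H$ in Lemma 3 is therefore at most $R$; for banks this uses that $R$ is an integer. Lemma 3 gives

$$\|Y_cF\|_{3R}\le2\sqrt{2K}\,m_c(R)\le9\sqrt K\,m_c(3R).$$

The bounds for $c\in\{1,D\}$ imply the same inequality. Q.E.D.

The map $K\mapsto9\sqrt K$ has the attracting fixed point 81, whatever the value of $D$.

### B.3 Bank Constructions

**Lemma 5.** *For $3\le D\le k$ and $2\le c\le D-1$,*

$$\mathrm{Gap}^{\rm bank}_D(k)\ge\frac{c-1}{D}-486\,(D/k)^{\theta_c}.\tag{4}$$

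*Proof.* Here $m_c(R)=2(D/R)^{\theta_c}$. The point mass at $0$ is $(D,1)$-good, because $Y_c=(1+Y_c)-1$ costs 2.

Iterate Lemma 4 until the room satisfies $k/3<R\le k$. We obtain an $(R,81)$-good measure $p$. By induction it is supported on $\{0,e_1,\dots,(R-1)e_1\}$.

Let $p'$ be the translate of $p$ by $e_c$. Both are banks with $k$ attempts, with $\mathrm{Best}_k(p')=c/D$ and $\mathrm{Best}_k(p)\le1/D$. The difference $\hat p'-\hat p=Y_c\hat p$ costs at most $162(D/R)^{\theta_c}\le486(D/k)^{\theta_c}$. Apply Lemma 2. Q.E.D.

**Construction for Theorem 1.** Take $c=D-1$ in (4), and use $486\,D^{1/(D-1)}\le486\sqrt3<850$.

**Bank construction for Theorem 3.** Take $D=\lceil\log k\rceil$ and the largest $c$ with $\theta_c\ge\eta_k$. For large $k$ we have $2\le c\le D-1$, and

$$1-\frac{c-1}{D}\le\theta_c+\frac1D\le\eta_k+O\Big(\frac1{\log k}\Big),\qquad (D/k)^{\theta_c}\le\frac{D^{\eta_k}}{\log k}=O\Big(\frac1{\log k}\Big).$$

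Hence (4) is at least $1-\eta_k-O(1/\log k)$.

### B.4 Population Constructions

**Lemma 6.** *Let $2\le c\le D-1$ and $0<\delta<1$, with $D\delta\le k$ and $\log(1/\delta)\le k/2$. Then*

$$\mathrm{Gap}^{\rm pop}_D(k)\ge\frac{c-1}{D}-2\delta-656\,\frac{\log(1/\delta)}{\delta}\Big(\frac{D\delta}{k}\Big)^{\theta_c}.\tag{5}$$

*Proof.* Set $\lambda=\delta/k$, so that $m_c(R)=4(D\lambda)^{\theta_c}/(\lambda R)$.

For $R_0=3^{-j}/2$, start with the uniform measure on $[0,\lambda R_0/D]^D$. Multiplying its transform by any $Y_i$ costs at most $2D/(\lambda R_0)=m_1(R_0)/(2\lambda)$. It is therefore $(R_0,1/(2\lambda))$-good. This constant is at least 1 and does not depend on $j$.

For large $j$, applying Lemma 4 a total of $j$ times gives a $(1/2,82)$-good measure $p$. The support condition $y_2+\dots+y_D\le\lambda R$ holds initially and is preserved in each round. A union bound then gives

$$\mathrm{Best}_k(p)\le1/D+k\lambda=1/D+\delta .$$

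Let $h=\log(1/\delta)/k\le1/2$, and let $p'$ be the translate of $p$ by $he_c$. This is a population with $\pi_c\ge h$, so

$$\mathrm{Best}_k(p')\ge c/D-e^{-kh}=c/D-\delta .$$

Finally,

$$\hat p'-\hat p=(Y_c\hat p)\int_0^he^{sY_c}\,ds$$

costs at most $82\,h\,m_c(1/2)=656\,h(D\lambda)^{\theta_c}/\lambda$ in room 1. Apply Lemma 2. Q.E.D.

**Construction for Theorem 2.** Put $n=D-1$ and

$$\delta_k=\Big(\frac{(\log k)^n}{k}\Big)^{1/(2n-1)},\qquad\text{so that}\qquad k^{-1/n}=\frac{\delta_k^{\,2-1/n}}{\log k}.\tag{6}$$

With $c=D-1$ and $\delta=\delta_k$, the last term of (5) equals $656\,D^{1/n}\delta_k\log(1/\delta_k)/\log k$. This is $O(\delta_k)$, as required.

**Population construction for Theorem 3.** Take $D=\lceil\log k\rceil$, $\delta=1/\log k$, and the largest $c$ with

$$\theta_c\ge\frac{2\log\log k+\log\log\log k}{\log k}.$$

For large $k$, $D\delta\le2$ and the last term of (5) is $O(1/\log k)$. Hence (5) is at least $1-(2+o(1))\eta_k$.

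## C Upper Bounds on Hidden Gaps

Let $A$ and $B$ have equal surfaces at budgets up to $k$, and put

$$\varepsilon_A=\Pr\nolimits_A\{C_k^*\le D-2\},\qquad\varepsilon_B=\Pr\nolimits_B\{C_k^*\ge2\}.$$

By (1) and Proposition 1,

$$\frac{D-2}{D}-\big(\mathrm{Best}_k(A)-\mathrm{Best}_k(B)\big)=\frac1D\sum_{c=2}^{D-1}\big(\Pr\nolimits_A\{C_k^*<c\}+\Pr\nolimits_B\{C_k^*\ge c\}\big)\ge\frac{\varepsilon_A+\varepsilon_B}{D}.\tag{7}$$

Sections C.1 and C.2 apply to arbitrary row laws with $k$ attempts. By taking the law of the first $k$ attempts, they also apply to populations and to deeper banks.

### C.1 A Fixed Scale: Banks

*Proof of the left inequality in Theorem 1.* Since $k\ge D$, there is $z\ge1$ with $[D]_z=k$. Put $\psi_c=1-[c]_z/k$, so that $1-1/k=\psi_1>\dots>\psi_D=0$. Define

$$u(y)=\psi_1^{|y|}-\prod_{c=1}^D\psi_c^{y_c},\qquad 0^0=1 .$$

Its mean under a row law $\mu$ is $\hat\mu(-1/k,0)-\hat\mu(-1/k,z)$. Lemma 1 gives $\mathbb E_Au=\mathbb E_Bu$.

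We have $0\le u\le1$, and $u=0$ on rows using only levels 0 and 1. Thus $\mathbb E_Bu\le\varepsilon_B$.

On a row containing a level of at least $D-1$,

$$u\ge\psi_1^{|y|-1}(\psi_1-\psi_{D-1})\ge\frac{[D-1]_z-1}{ek}.$$

Now $[D-1]_z=(k-1)/z\ge2$ and $z\le k^{1/(D-1)}$. On such a row, therefore,

$$u\ge\frac{k-1}{2ekz}\ge\omega:=\tfrac19k^{-1/(D-1)}.$$

It follows that $\omega(1-\varepsilon_A)\le\varepsilon_B$, and hence $\varepsilon_A+\varepsilon_B\ge\omega$. Apply (7). Q.E.D.

### C.2 All Scales

*Proof of the upper bounds in Theorem 3.* Fix $0<\vartheta<1$, and put

$$\beta=\frac{\log k}{1-\vartheta},\qquad r(v)=\frac{e^{\beta v}-1}{e^\beta-1},\qquad u=1-\prod_{j=1}^k\big(1-r(C_j/D)\big).$$

With $z=e^{\beta/D}$, the mean of $u$ is $1-\hat\mu(-1/[D]_z,z)$. So $\mathbb E_Au=\mathbb E_Bu$.

Let $V=C_k^*/D$. Then $r(V)\le u\le\min\{1,kr(V)\}$. The function $r$ is increasing and convex, with $r(0)=0$ and $r(\vartheta)\le e^{-\beta(1-\vartheta)}=1/k$. Considering $V\le\vartheta$ and $V>\vartheta$ separately gives $u\le V/\vartheta$.

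Suppose $\mathrm{Best}_k(A)-\mathrm{Best}_k(B)=1-\delta$ with $\delta\le\eta_k$; otherwise there is nothing to prove. Then $\mathbb E_AV\ge1-\delta$ and $\mathbb E_BV\le\delta$. By Jensen's inequality,

$$e^{-\beta\delta}-\frac1k\le r(1-\delta)\le\mathbb E_Au=\mathbb E_Bu\le\frac\delta\vartheta .$$

Consequently

$$\beta\delta\ge-\log(\eta_k/\vartheta+1/k)=(1-o(1))\log\log k,$$

uniformly in $D$. Thus $\delta\ge(1-\vartheta-o(1))\eta_k$. Since $\vartheta$ is arbitrary and the gaps vanish for $D\le2$, the claim follows. Q.E.D.

### C.3 A Fixed Scale: Populations

We use two standard facts about stable subordinators. For $0<\theta<1$, there is a positive random variable $S$ with $\mathbb Ee^{-\alpha S}=e^{-\alpha^\theta}$ for $\alpha\ge0$. For $x>0$, the variable $x^{1/\theta}S$ is distributed as the sum of the points of a Poisson process whose intensity on $(s,\infty)$ has mass $xs^{-\theta}/\Gamma(1-\theta)$.

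For $\theta\le1/2$ we have $2^{-\theta}/\Gamma(1-\theta)\ge1/\sqrt{2\pi}>1/3$. A single point above 2 makes the sum exceed 2, so

$$\Pr\{x^{1/\theta}S>2\}\ge1-e^{-x/3}.\tag{8}$$

We also use $1-e^{-x}\ge\frac12\min\{1,x\}$ for $x\ge0$.

*Proof of the upper bound on the gap in Theorem 2.* Let $n=D-1$, and take $\delta_k$ from (6). Fix a small $\gamma>0$ depending only on $D$, and put $\varepsilon=\gamma\delta_k$. By (7), it suffices to show that, for large $k$, no aliased populations have $\varepsilon_A,\varepsilon_B\le\varepsilon$. Suppose that some pair does.

**The statistic.** Write $G_c=\pi_c+\dots+\pi_D$, and put $\zeta=k/\varepsilon$ and $\Lambda=\zeta^{1-1/n}$. By (6),

$$\Lambda/k=\gamma^{1/n-1}\,\delta_k/\log k\longrightarrow0.\tag{9}$$

Let $S_2,\dots,S_{D-1}$ be independent stable variables as above, with indices $\theta_2,\dots,\theta_{D-1}$. Define

$$Z_\pi=\sum_{c=2}^{D-1}\big(G_c\zeta^{1-\theta_c}\big)^{1/\theta_c}S_c,\qquad u(\pi)=e^{-\zeta G_D}\Pr\{G_1+Z_\pi>2\}.$$

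For $\alpha>0$, take $t=-\alpha$ and $z=(\zeta/\alpha)^{1/n}$. Since $\sum_c\pi_c[c]_z=\sum_cG_cz^{c-1}$,

$$\exp\Big(\sum_c\pi_cY_c\Big)=\exp\Big(-\sum_{c=1}^DG_c\,\zeta^{1-\theta_c}\alpha^{\theta_c}\Big)=e^{-\zeta G_D}\,\mathbb Ee^{-\alpha(G_1+Z_\pi)} .$$

By Lemma 1, the finite measure

$$I\mapsto\int e^{-\zeta G_D}\Pr\{G_1+Z_\pi\in I\}\,d\mu(\pi)$$

has the same Laplace transform for $\mu=A$ and $\mu=B$. The two measures are therefore equal, and $\mathbb E_Au=\mathbb E_Bu$.

**Its mean under $B$.** For large $k$, $\zeta\ge1$ and $\Lambda\le k$. So $G_c\zeta^{1-\theta_c}\le kG_2$ for $2\le c\le D-1$. Since $G_1\le1$,

$$u\le\Pr\{Z_\pi>1\}\le2\big(1-\mathbb Ee^{-Z_\pi}\big)\le2n\min\{1,kG_2\}\le4n\big(1-(1-G_2)^k\big).$$

Hence $\mathbb E_Bu\le4n\varepsilon$.

**Its mean under $A$.** Proposition 1 gives $\mathbb E_A[1-(1-G_D)^k]=\Pr_B\{C_k^*=D\}\le\varepsilon$. For large $k$, the integrand is at least $4\varepsilon$ when $G_D>8\varepsilon/k$. That event therefore has probability at most $1/4$.

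Put $\ell=\frac12\log\frac1{4\varepsilon}$, so that $\ell\sim(\log k)/(4n-2)$. When $G_{D-1}\le\ell/k\le1/2$, we have $(1-G_{D-1})^k\ge e^{-2\ell}=4\varepsilon$. Since $\mathbb E_A(1-G_{D-1})^k=\varepsilon_A\le\varepsilon$, this event also has probability at most $1/4$.

With probability at least $1/2$, then, both $\zeta G_D\le8$ and $G_{D-1}>\ell/k$ hold. Apply (8) to the summand $c=D-1$ of $Z_\pi$, which has index $1/n\le1/2$ and $x=\Lambda G_{D-1}$. By (9), $\Lambda\ell/k\to0$, so

$$\mathbb E_Au\ge\frac{e^{-8}}{12}\cdot\frac{\Lambda\ell}{k}=(1+o(1))\,\frac{\gamma^{1/n-1}\delta_k}{12e^8(4n-2)} .$$

Comparing this with $\mathbb E_Bu\le4n\gamma\delta_k$ forces

$$\gamma^{2-1/n}\ge\frac{1-o(1)}{48e^8\,n(4n-2)} .$$

This is false for small fixed $\gamma$ and large $k$. Q.E.D.

## D Finite Benchmarks & Uneven Scores

*Proof of Proposition 3.* Choose aliased populations $\mu,\nu$ whose difference in $\mathrm{Best}_k$ is within $\varepsilon/2$ of the supremum. Let $\Phi(\pi)$ list the constant 1 and the finitely many tail probabilities of the total score at budgets up to $N$. Its entries are polynomials with integer coefficients. By density, we can fix rational latent vectors $\pi^1,\dots,\pi^r$ whose images form a basis for the span of all values of $\Phi$.

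Approximate $\mu$ and $\nu$ weakly by probability measures $\mu',\nu'$ with finitely many rational atoms and rational weights. The vector $\int\Phi\,d(\mu'-\nu')$ is rational and tends to zero. It therefore equals $\int\Phi\,d\sigma$ for a rational signed measure $\sigma$ on $\{\pi^1,\dots,\pi^r\}$ whose norm tends to zero. The constant entry of $\Phi$ shows that $\sigma$ has total mass zero.

Normalize $\mu'+\sigma_-$ and $\nu'+\sigma_+$, and clear denominators. The resulting finite benchmarks have equal surfaces up to budget $N$. Their best-of-$k$ scores converge to those of $\mu$ and $\nu$, which proves the first claim.

For banks, replace each atom $\pi$ by the multinomial law of $N$ attempts from $\pi$. The weights remain rational. Entries drawn without replacement from such a random row are independent draws from $\pi$. The surface up to budget $N$ and the value of $\mathrm{Best}_k$ are thus unchanged. Q.E.D.

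*Proof of Proposition 4.* By (1) and Proposition 1, the difference in $\mathrm{Best}_k$ between aliases is, up to sign, $(b-a)/D$ times their difference in $\mathbb E(1-\pi_b-\pi_D)^k$.

Suppose $d=\gcd(a,D-b)>1$, and let $z$ be a primitive $d$-th root of unity. Then $[a]_z=0$ and $[b]_z=[D]_z$. This common value is nonzero because $\gcd(a,b,D)=1$. Hence $t\mapsto\hat\mu(t,z)$ determines the law of $\pi_b+\pi_D$, which proves the first claim.

Now suppose $\gcd(a,D-b)=1$. Consider the resultant

$$P(\xi_1,\xi_2,\xi_3)=\mathrm{Res}_w\big(\xi_3[a]_w-\xi_1[D]_w,\ \ \xi_3[b]_w-\xi_2[D]_w\big),$$

where both polynomials have formal degree $D-1$ in $w$. It is a real homogeneous polynomial of degree $m=2(D-1)$ with two properties.

- $P(Y_a,Y_b,Y_D)=0$, because the two polynomials then share the root $w=z$.
- $P(0,1,1)\ne0$. At this point the second polynomial is $-w^b[D-b]_w$, of exact degree $D-1$. It has no root in common with $[a]_w$.

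Choose nonzero, nonnegative smooth functions $\varphi$ and $F$ with compact supports in $(0,1/2)$ and $(0,1)^2$. For $k\ge\max\{4,m\}$, put $f_k=\varphi(\pi_a)F(k\pi_b,k\pi_D)$. Let $\sigma_k$ be the signed measure with density

$$k^{2-m}\,P(\partial_{\pi_a},\partial_{\pi_b},\partial_{\pi_D})f_k .$$

It is supported in the simplex, and its total variation is bounded in $k$. Integration by parts gives $\hat\sigma_k=0$, and also

$$\int(1-\pi_b-\pi_D)^k\,d\sigma_k=P(0,1,1)\,\frac{k^{2-m}\,k!}{(k-m)!}\int f_k\,(1-\pi_b-\pi_D)^{k-m}\,d\pi .$$

The right side converges to

$$P(0,1,1)\int\varphi\;\iint F(x,y)e^{-x-y}\,dx\,dy\ne0 .$$

The positive and negative parts of $\sigma_k$ have equal and bounded masses. After normalization they are aliases by Lemma 1, and their difference in $\mathbb E(1-\pi_b-\pi_D)^k$ stays bounded away from zero. Q.E.D.
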